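# A Single-Invariant Proof of the CMAX Competitive Bound for Energy-constrained Ad-hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kar, Kodialam, Lakshman and Tassiulas proved that their on-line routing algorithm CMAX, run with admission control, has competitive ratio at most $1+2\log_2\lambda$. Here $\lambda=2(n\rho+1)$, where $n$ is the number of nodes and $\rho$ is the ratio of the largest to the smallest link energy. The result assumes that no transmission needs more than a $1/\log_2\lambda$ fraction of the smallest battery. We prove this theorem, with the same assumptions and the same constant, by checking one invariant on one message. The earlier proofs we know need a second stage, which compares the entire optimal routing with the final link weights, either directly or through linear programming duality. Our proof has no such stage, and it never uses the monotonicity of the weights. As a consequence, under the same assumptions, the ratio is at most $4+2\log_2\lambda$ when initially full batteries are recharged at arbitrary times by amounts not known in advance.

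## I. INTRODUCTION

A battery-powered node spends energy on every message it forwards, so each routing decision in an ad-hoc network limits the traffic that can be carried later. The algorithm CMAX of Kar, Kodialam, Lakshman and Tassiulas [7] handles this by pricing the energy of a node exponentially in the fraction already used. It sends a message along a cheapest path, unless that path costs more than a threshold. The main theorem of [7] says that, for messages that are short relative to the batteries, the data carried is within a logarithmic factor of the off-line optimum.

Our objective is a simpler proof of that theorem. We run an adversary beside CMAX and follow a single number, the adversary's *wealth*. This is a fixed reward for each unit of data the adversary has delivered, plus the value of *its* unspent energy at the prices set by *CMAX*. Wealth can grow in only two ways. The adversary may use a cheap path, but then CMAX accepts the same message. Or prices may rise, but this too happens only when CMAX accepts a message. In both cases the gain is bounded in proportion to the length of the accepted message, and the theorem follows.

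The argument never returns to an earlier message, so it does not need prices to keep rising. We illustrate this by extending the bound, for the same algorithm and the same message sizes, to rechargeable batteries.

Section II compares our proof with earlier ones. Section III gives the model, and Section IV states the algorithm and the theorem. Section V treats recharging, and Section VI concludes. The proofs are in the appendices and rely on no outside results.

## II. RELATED WORK

Exponential prices for throughput maximization are due to Awerbuch, Azar and Plotkin [2]; see also Plotkin [9]. The proof in [7] adapts their analysis and has three lemmas. Lemma 2 there bounds the total final node cost by the traffic that CMAX has accepted. Lemma 3 shows that if the optimum carries a message that CMAX rejects, its optimal path was expensive when it arrived. Lemma 4 collects all such messages, replaces the costs at their arrival times by the final costs using monotonicity, and regroups the resulting double sum by node in order to apply the energy constraints.

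The simplest earlier treatment known to us is the primal-dual method of Buchbinder and Naor [3]. A compact version for general packing problems is given by Even, Medina, Schaffrath and Schmid [5, Theorem 2]. Applied to CMAX, the method sets up a linear program over paths, with a dual variable for each node and each message. One bounds the growth of the dual objective, checks that the dual constraints of each message hold when it is processed and continue to hold afterwards, and invokes weak duality. The last two steps do the work of Lemmas 3 and 4 of [7]. Even and Medina [4] discuss the reliance of this method on monotonicity, and overcome it for a load minimization problem by an additional averaging argument.

We keep two elementary observations from [2], [7]: the estimate $2^x\le 1+x$ on $[0,1]$ controls the rise of a price, and a cheap link cannot be short of energy. What we remove is the global comparison with the optimum. There is no set of lost messages, no linear program or dual solution, no transfer of prices from one time to another, and no double sum. In their place is the one-line identity (4), which is immediate from the definition of wealth. Section V shows that the old comparison is not implicit in our argument: the argument survives recharging, under which Lemma 4 of [7] is false.

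The form of our potential also has precedents. Accounting separately for the moves of an adversary and an on-line algorithm is the amortized analysis of Sleator and Tarjan [10]. The closest idea is that of Aspnes, Azar, Fiat, Plotkin and Waarts [1], whose potential for congestion minimization multiplies an exponential of the on-line load by a constant minus the off-line load. Our contribution is to observe that a product of this kind, added to the adversary's throughput, proves the admission control bound in one step.

Competitive routing with renewable energy was studied by Lin, Shroff and Srikant [8], who designed an algorithm for that setting. Kang, Liu and Udwani [6] adapt general allocation algorithms to replenishment by batching, when initial inventories are large. Our extension concerns CMAX itself, with no change to its weights or parameters.

## III. THE ON-LINE ROUTING PROBLEM

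We use the model of [7]. Throughout, $\log$ has base 2 and paths are simple.

### A. System Model

The network is a directed graph $G=(N,A)$ on $n$ nodes. Node $i$ starts with energy $E_i>0$. Messages arrive one at a time, and message $k$ has a source $s_k$, a destination $d_k$ and a length $l_k>0$. On arrival it is either rejected or sent along one path from $s_k$ to $d_k$. For each link $(i,j)$ of that path, node $i$ spends energy $l_ke_{ij}$, where $e_{ij}>0$. A routing is *feasible* if no residual energy ever becomes negative.

Let $e_{\max}$ and $e_{\min}$ be the largest and smallest of the $e_{ij}$, and put $\rho=e_{\max}/e_{\min}$.

### B. Routing Objective

The goal is to maximize the total length of the messages carried. Among the messages that precede message $k$, let $L(k)$ be the total length carried by CMAX. Let $L_{opt}(k)$ be the largest total length of those messages that a feasible routing can carry, given full knowledge of the input.

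## IV. THE ALGORITHM AND ITS GUARANTEE

### A. The Algorithm

At any moment, let $\alpha_i\in[0,1]$ be such that CMAX has residual energy $(1-\alpha_i)E_i$ at node $i$. Given parameters $\lambda>1$ and $\sigma>0$, define the *price* of node $i$ and the *weight* of a path $P$ by

$$p_i=\lambda^{\alpha_i}-1,\qquad w(P)=\sum_{(i,j)\in P}e_{ij}\,p_i .$$

Prices are nonnegative, and initially they are zero. In this notation, the algorithm of [7] treats message $k$ as follows.

**Algorithm CMAX**

- Step 1. Call a link $(i,j)$ *usable* if node $i$ has the energy to send the message over it, that is, if $\alpha_i+l_ke_{ij}/E_i\le 1$.
- Step 2. Among the paths of usable links from $s_k$ to $d_k$, find a path $P$ of least weight.
- Step 3. If $P$ exists and $w(P)\le\sigma$, send the message along $P$. Otherwise reject it.

### B. Competitive Bound

**Theorem 1** (Kar, Kodialam, Lakshman and Tassiulas [7]): *Run CMAX with $\lambda=2(n\rho+1)$ and $\sigma=ne_{\max}$. Suppose that every message satisfies*

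$$l_k\le\frac{\min_{i\in N}E_i}{e_{\max}\log\lambda}. \tag{1}$$

*Then, for every $k$,*

$$L_{opt}(k)\le(1+2\log\lambda)\,L(k).$$

The proof is in Appendix I. A remark after it shows that the additive 1 can be dropped.

## V. RECHARGEABLE BATTERIES

Now let $E_i$ be the capacity of a battery that starts full. Between messages, any node may receive any amount of energy, and whatever exceeds the capacity is lost. CMAX and the off-line optimum are offered the same amounts at the same times, but only the optimum knows them in advance. CMAX computes its prices from its current residual energies, exactly as before.

**Theorem 2:** *In this model, with $\lambda$ and $\sigma$ as in Theorem 1 and all messages satisfying (1), we have for every $k$*

$$L_{opt}(k)\le(4+2\log\lambda)\,L(k).$$

The proof, in Appendix II, shifts the adversary's energy at each node by a constant and checks one more type of event.

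This setting separates our argument from the original one. In our notation, Lemma 4 of [7] states that $\sigma(L_{opt}-L)\le\sum_iE_ip_i$. Take any input on which CMAX falls behind the optimum, such as a long stream of very short messages over a single link, and then refill every battery. The left side stays positive, while the right side becomes zero.

## VI. CONCLUDING REMARKS

We derived the competitive bound for CMAX from one invariant, obtained by valuing the adversary's remaining energy at the algorithm's prices. Each parameter has one job in the proof. The choice of $\sigma$ bounds the energy per unit length of any path, condition (1) ensures that a message at most doubles $1+p_i$, and the choice of $\lambda$ leaves room for one doubling on every link of a cheap path. As in [7], the guarantees depend on admission control, on condition (1), and on exact knowledge of the residual energies.

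## APPENDIX I: PROOF OF THEOREM 1

Write $\mu=\log\lambda$. Fix any feasible routing, called the *adversary*, and run it beside CMAX on its own copy of the batteries. At any moment, let $R_i\in[0,E_i]$ be the adversary's residual energy at node $i$. Let $L^*$ and $L$ be the total lengths carried so far by the adversary and by CMAX. The adversary's *wealth* is

$$W=\sigma L^*+\sum_{i\in N}R_i\,p_i .$$

We show that after every message

$$W\le(1+2\mu)\,\sigma L. \tag{2}$$

Since $W\ge\sigma L^*$, this proves the theorem.

Both sides of (2) start at zero. Consider a message of length $l$. For every link, $x=\mu le_{ij}/E_i$ lies in $[0,1]$ by (1), and there $2^x\le1+x$ by convexity. Thus

$$\lambda^{le_{ij}/E_i}\le 1+\mu le_{ij}/E_i\le 2. \tag{3}$$

Let the adversary handle the message first, and CMAX second. A rejection by either leaves $W$ unchanged.

*The adversary sends the message along $Q$.* Prices do not move, so $W$ changes by exactly

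$$l\,\bigl(\sigma-w(Q)\bigr), \tag{4}$$

which is at most $\sigma l$. If this change is positive, then $w(Q)<\sigma$, so every link $(i,j)$ of $Q$ has $p_i\le\sigma/e_{\min}=n\rho$. By (3),

$$\lambda^{\alpha_i+le_{ij}/E_i}\le2(1+p_i)\le2(1+n\rho)=\lambda .$$

Hence every link of $Q$ is usable. Since $w(Q)<\sigma$, CMAX accepts the message.

*CMAX sends the message along $P$.* Only the prices of the transmitting nodes of $P$ move. By (3) and $R_i\le E_i$, the increase in $W$ is

$$\sum_{(i,j)\in P}R_i(1+p_i)\bigl(\lambda^{le_{ij}/E_i}-1\bigr)\;\le\;\mu l\sum_{(i,j)\in P}e_{ij}(1+p_i)\;\le\;\mu l\bigl(\sigma+w(P)\bigr)\;\le\;2\mu\sigma l. \tag{5}$$

The last two steps use $\sum_{(i,j)\in P}e_{ij}\le ne_{\max}=\sigma$ and $w(P)\le\sigma$.

So $W$ does not increase if CMAX rejects the message, and it increases by at most $(1+2\mu)\sigma l$ if CMAX accepts it. In both cases (2) is preserved. ■

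*Remark:* The proof did not use that $P$ has least weight. Using this improves the ratio to $2\log\lambda$. Suppose CMAX accepts. If the adversary's move increases $W$, then $Q$ consists of usable links, so $w(Q)\ge w(P)$. That move therefore always adds at most $l(\sigma-w(P))$, which is nonnegative. (Up to scaling, this is the dual variable of a request in [3], [5].) As $\mu\ge1$, the total increase is at most

$$\mu l\bigl(\sigma-w(P)\bigr)+\mu l\bigl(\sigma+w(P)\bigr)=2\mu\sigma l .$$

## APPENDIX II: PROOF OF THEOREM 2

Put $b_i=E_i/\ln\lambda$ and $\mu'=\mu(1+1/\ln\lambda)=\mu+1/\ln2$. We show that

$$W'=\sigma L^*+\sum_{i\in N}(R_i+b_i)\,p_i\;\le\;(1+2\mu')\,\sigma L \tag{6}$$

after every message and every recharge. Since $W'\ge\sigma L^*$ and $1+2/\ln2<4$, this proves the theorem. Again both sides start at zero.

For a message, the analysis of the adversary's move in Appendix I is unchanged. In (5), the factor $R_i$ becomes $R_i+b_i\le(1+1/\ln\lambda)E_i$, which replaces $\mu$ by $\mu'$. Hence (6) is preserved.

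Now let node $i$ receive energy $\delta\ge0$. It suffices to show that $(R_i+b_i)p_i$ does not increase. If the battery of CMAX becomes full, this term becomes zero. Otherwise $1+p_i$ is multiplied by

$$\theta=\lambda^{-\delta/E_i}=\exp(-\delta/b_i)\le1,$$

so the new price is $\theta(1+p_i)-1\le\theta p_i$. Meanwhile $R_i+b_i$ grows by at most $\delta$, and therefore by a factor of at most $1+\delta/b_i\le1/\theta$. So the product does not increase. ■
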